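# A Logarithmic-Power Approximation for Targeted Activation Probability Maximization in Normalized Social Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Targeted Activation Probability Maximization (TAPM), a start user chooses $k$ intermediate users through whom a target is to be activated. Existing algorithms that respect this budget on general graphs have data-dependent guarantees. We give a randomized polynomial-time algorithm for every normalized directed network, that is, one whose incoming weights sum to at most one at each node. It selects at most $k$ users and activates the target with probability at least $\mathrm{OPT}^{O(\log(k+1))}$, under both the Targeted Linear Threshold (TLT) and the Targeted Independent Cascade (TIC) model. Two lower bounds accompany the algorithm. Achieving a constant exponent is Small-Set-Expansion-hard in both models, even with a constant multiple of the budget. If incoming weights in the TIC model may sum to $1+\eta$, for any fixed $\eta>0$, then achieving the exponent $n^{\zeta}$ on $n$-node networks is NP-hard for some $\zeta>0$.**

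***Index Terms*—Online social networks, active friending, targeted activation probability, worst-case approximation, Martin kernel.**

## I. Introduction

A user of a social network may wish to reach one particular person who is not a friend. The platform can help by recommending a limited number of intermediaries. Yang *et al.* [1] introduced this task as active friending. Zhang, Guo, Yang and Wu [2] formulated it on general graphs as the TAPM problem, under the TLT and TIC models with normalized weights. They obtained data-dependent ratios and asked for an algorithm with a better guarantee.

The difficulty is that an intermediary is worthless until a whole path has been selected, while a good solution may consist of exponentially many overlapping paths. For example, under the TLT model, $k/2$ layers of two nodes with weights $1/2$ pass the activation on with certainty, although each path through them has probability $2^{-k/2}$. Now add a separate path with $k$ nodes and give it weight $2^{-k/2}$ at the target, scaling the other weights there by $1-2^{-k/2}$. A method that first buys the most probable path, as in [2], obtains $2^{-k/2}$. The optimum is at least $1-2^{-k/2}$.

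Activation probabilities multiply when networks are joined in series, and so do approximation gaps. The natural quantity to approximate is therefore $\ln(1/f)$, where $f$ is the activation probability. We show that it admits a logarithmic approximation with no increase in the budget. Our contributions are the following.

1) For both models on normalized networks, we find at most $k$ users with activation probability at least $\mathrm{OPT}^{O(\log(k+1))}$ in randomized polynomial time (Theorem 3). The graph may have cycles, and OPT may be arbitrarily small or arbitrarily close to one. In particular, if the optimum fails with probability $\varepsilon$, our solution fails with probability $O(\varepsilon\log(k+1))$.
2) A constant exponent is Small-Set-Expansion-hard (SSE-hard) in both models, even on acyclic normalized networks with a constant multiple of the budget (Theorem 1).
3) Normalization is a sharp threshold for the TIC model. With incoming weight at most $1+\eta$, a polynomial exponent is NP-hard (Theorem 2).

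Section II discusses earlier work. Section III gives the models and the lower bounds. Section IV develops the algorithm, Section V proves its guarantee, and Section VI concludes. Table I lists the main notation.

**TABLE I. Main notation**

| Symbol | Meaning |
|---|---|
| $t,\ \sigma$ | the target and the merged initial users |
| $k,\ \kappa=k+1$ | the budget without and with $t$ |
| $P(x,y)$ | the probability that $y$ triggers $x$ |
| $R_X(u,z)$ | the probability of a live path from $u$ to $z$ through $X$ |
| $\pi(U)$ | the probability that the backward walk visits $U$ |
| $\varepsilon_0,\ Q$ | the numbers $2^{-9}$ and $2^{12}\kappa^3$ |

## II. Related Work

### A. Targeted Influence Maximization

The diffusion models go back to Kempe, Kleinberg and Tardos [3]. Active friending was studied on trees in [1] and on acyclic graphs in [4]. For general graphs, [2], [5] and [6] use tools from non-submodular optimization, such as the sandwich strategy [7]. Tong *et al.* [8] treat the minimization version under the threshold model. They nearly attain a prescribed probability with $O(\sqrt n)$ times the optimal number of invitations, in time that grows with the inverse of the largest attainable probability. Our result makes the opposite trade and keeps the budget exactly.

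Chen, Li, Lin and Rubinstein [9] proved that acceptance probability maximization under independent cascades is NP-hard to approximate within a factor $2^{n^{1-\epsilon}}$. We know of no earlier polynomial-time algorithm for general normalized networks that keeps the budget and guarantees a polylogarithmic power of the optimum.

### B. Network Reliability

Ke *et al.* [10] study reliability maximization by edge insertion and prove hardness from maximum coverage. Theorem 2 uses a variant of their gadget, repeated in series. Feng, Fu and Guo [11] gave an FPRAS for evaluating two-terminal reliability. They process nodes roughly in decreasing order of reliability and split paths at a last exit. Algorithm 2 has both features, but it must also choose the nodes and account for their number.

### C. Hitting Probabilities and Expansion

Benjamini, Pemantle and Peres [12] estimate hitting probabilities of Markov chains through the Martin kernel. We use that kernel in a covering linear program and round the program over its level sets. Theorem 1 rests on the Small-Set Expansion Hypothesis of Raghavendra and Steurer [13], in the form developed in [14].

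## III. System Model and Definitions

### A. Targeted Activation Probability Maximization Problem

The input is a directed graph $G=(V,E)$ with $n$ nodes and rational weights $w_{uv}\in[0,1]$, a start node $s$, a target $t$, and a budget $1\le k\le n$. The node $s$ and its out-neighbors form the initially active set $N(s)$, and $t\notin N(s)$. As in [2], the network is *normalized* unless stated otherwise:
$$\sum_u w_{uv}\le 1\quad\text{for every }v.$$

For $I\subseteq V\setminus(N(s)\cup\{t\})$, let $f(I)$ be the probability that $t$ becomes active when only nodes of $I\cup\{t\}$ may be activated. Put $\mathrm{OPT}=\max_{|I|\le k}f(I)$.

### B. Diffusion Models

We use the live-edge descriptions of the two models [3]. Each node $x$ independently draws a set $T_x$ of in-neighbors, which contains $y$ with probability $w_{yx}$. In the TLT model, $T_x$ has at most one element. In the TIC model, its elements are drawn independently.

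Merge $N(s)$ into one node $\sigma$ with $T_\sigma=\emptyset$, and keep the name $V$ for the resulting node set. Call the arc $x\to y$ *live* if $y\in T_x$, and let $P(x,y)=\Pr[y\in T_x]$. Arcs thus point from the target toward $\sigma$, and normalization gives $\sum_yP(x,y)\le1$. A simple path $\gamma$ is live with probability $P(\gamma)$, the product of $P$ over its arcs.

*Definition 1:* $R_X(u,z)$ is the probability that there is a live path from $u$ to $z$ all of whose nodes, except possibly the last, lie in $X$. We set $R_X(z,z)=1$.

In both models, $f(I)=R_{I\cup\{t\}}(t,\sigma)$. The reductions below specify only $P$. To obtain a TAPM instance, put $w_{yx}=P(x,y)$ and make $\sigma$ the only out-neighbor of $s$.

### C. Hardness Properties

*Theorem 1:* Fix $c\ge1$. In both models, on acyclic normalized networks, it is SSE-hard to find $I$ with $|I|\le ck$ and $f(I)\ge\mathrm{OPT}^c$.

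*Proof:* For a weighted undirected graph, let $\mu$ be the stationary distribution of its random walk. Let $e(S)$ be the probability that a stationary step begins and ends in $S$. By [14, Theorem 3.5], for all $\epsilon,\nu>0$ and every $\delta$ with $1/\delta\in\mathbb N$, it is SSE-hard to distinguish these two cases:

- Some $S$ with $\mu(S)=\delta$ has $e(S)\ge(1-\epsilon-o(\epsilon))\delta$.
- Every $S$ has $e(S)\le\mathcal G_{1-\epsilon/2}(\mu(S))+\nu$.

Here $\mathcal G_\rho(x)$ is the probability that two $\rho$-correlated standard Gaussians both lie in the upper tail of mass $x$. For fixed $\rho<1$, we have $\mathcal G_\rho(x)/x\to0$ as $x\to0$. Hence for every $\eta>0$ there is a $\delta$ such that, for every $\nu>0$, the following cases are SSE-hard to distinguish:

- *Yes:* some $S$ has $\mu(S)=\delta$ and $e(S)\ge(1-\eta)\delta$.
- *No:* $e(S)\le\mu(S)/128+\nu$ whenever $\mu(S)\le256c\delta$.

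Choose $\eta$ with $(1-\eta)^c>(7/8)^{1/4}$, and take the corresponding $\delta$. Put $p=\delta(1-\eta)^L/(L+3)$. Choose a large even $L$, and then a small $\nu$, so that
$$(7/8)^{L/4}+4\nu L<p^c.$$

Let the graph have $n_0$ vertices, and put $T_0=2^{L+1}$ and $T=(T_0+1)n_0/\delta$. Replace each vertex $x$ by $\lceil T\mu(x)\rceil+T_0$ copies, and let the walk choose a uniform copy of its next vertex. The new chain is reversible. Write $\mu'$ and $e'$ for its stationary distribution and step probabilities. Each copy has mass at most $1/T$, and each transition has probability at most $1/T_0$.

The network has layers $0,\dots,L$, each containing all the copies. Arcs from $t$ to layer $0$ have weights $\mu'$. Arcs between consecutive layers follow the chain, and layer $L$ has arcs of weight one to $\sigma$. Set $k=2T\delta(L+1)$. The TLT value of a set is the probability that the stationary walk stays in it. This value is computable in polynomial time, and it bounds the TIC value from above by the union bound. It suffices to show that $\mathrm{OPT}\ge p$ in the Yes case, and that all sets of size at most $ck$ have TLT value below $p^c$ in the No case.

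In the Yes case, select all copies of $S$ in every layer. This uses at most $k$ nodes. Apply Jensen's inequality to the spectral measure of $\mathbf 1_S$ for the walk restricted to $S$. As $L$ is even, the TLT value is at least $\delta(1-\eta)^L$.

In the TIC model, that value is the expectation of the number $N$ of live paths. Condition on one path being live, and classify all paths by the set of layers in which they agree with it. Each of the $L+2$ initial segments of layers contributes at most $1$ to the conditional expectation of $N$. Every other class contributes at most $1/T_0$, because its paths must rejoin the given path. Hence $\mathbb E N^2\le(L+3)\mathbb E N$, and $\Pr[N>0]\ge(\mathbb EN)^2/\mathbb EN^2\ge p$.

In the No case, let $|I|\le ck$, and let $I_i$ be the set of copies selected in layer $i$. Then $\sum_i\mu'(I_i)\le4c\delta L$. Among the pairs $(0,1),(2,3),\dots,(L-2,L-1)$, at least $L/4$ have $\mu'(Y)\le16c\delta$, where $Y=I_i\cup I_{i+1}$. Fix such a $Y$. For $Y'\subseteq Y$, let $S$ consist of the vertices with at least a $1/16$ fraction of their copies in $Y'$. Then $\mu(S)\le16\mu'(Y')$, and
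$$e'(Y')\le e(S)+\mu'(Y')/8\le\mu'(Y')/4+\nu.$$

Take an inclusion-maximal $Y_0\subseteq Y$ with $e'(Y_0)\ge\mu'(Y_0)/2$. Then $\mu'(Y_0)\le4\nu$, and every nonempty subset of $Y\setminus Y_0$ has conductance at least $1/2$. The Dirichlet form of Cheeger's inequality [15] bounds the norm of a reversible chain restricted to a set by $1-\phi^2/2$, if all nonempty subsets of that set have conductance at least $\phi$. The restriction to $Y\setminus Y_0$ therefore has norm at most $7/8$.

The walk meets one of the sets $Y_0$ in its pair of layers with probability at most $4\nu L$. Multiplying the norms for the remaining walks gives a TLT value of at most $(7/8)^{L/4}+4\nu L<p^c$. ■

*Theorem 2:* For every fixed $\eta>0$ there is a $\zeta>0$ with the following property. In the TIC model with $\sum_uw_{uv}\le1+\eta$ for all $v$, it is NP-hard to find $I$ with $|I|\le k$ and $f(I)\ge\mathrm{OPT}^{n^\zeta}$.

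*Proof:* We may take $\eta\le1/2$ rational. Given a set system on $m$ elements and an integer $r$, it is NP-hard to decide whether $r$ sets cover all elements or every $r$ sets cover at most $0.64m$ of them [16]. By duplicating elements, assume that $m$ is large and at least the number of sets. Put
$$\alpha=\lceil\ln m\rceil/m\le\eta,\qquad \beta=(1-\alpha)^m\in[m^{-2},m^{-1}],\qquad N=\lfloor1/(4\beta)\rfloor.$$

A *chain* is a path whose arcs have weight one. A gadget has three kinds of chains.

- The entry chain has one node for each element. That node has an arc of weight $\alpha$ to the start of the element's chain.
- An element's chain has $m$ nodes for each set containing the element. Each of them has an arc of weight $\eta$ to the start of that set's chain.
- A set's chain has $B$ nodes and ends with an arc of weight one to the next gadget's entry.

Join $N$ gadgets in series, starting at $t$ and ending at $\sigma$. Let $a$ be the total number of nodes in entry and element chains. Put $B=a+1$ and $k=a+rNB$. All row sums of $P$ are at most $1+\eta$, and $n=m^{O(1)}$.

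If $r$ sets cover everything, select their chains in each gadget, together with all entry and element chains. A gadget fails with probability at most $\beta+(1-\eta)^m\le2\beta$. Thus $\mathrm{OPT}\ge1/2$.

Any feasible $I$ contains at most $rN$ complete set chains, so at least $N/5$ gadgets contain at most $5r/4$ of them. Suppose that in each such gadget the selected sets cover at most $0.8m$ elements. Then each of these gadgets fails with probability at least $\beta^{0.8}$, independently of the others, so
$$f(I)\le(1-\beta^{0.8})^{N/5}\le\exp(-m^{1/5}/40).$$
For small $\zeta$, this is less than $2^{-n^\zeta}$. When a full cover exists, a solution as in the theorem therefore exhibits at most $5r/4$ sets covering more than $0.8m$ elements. By averaging, some $r$ sets then cover more than $0.64m$ elements. This decides the coverage instance. ■

## IV. Proposed Approximation Scheme

The scheme has two parts. The first selects nodes when some small set carries almost all of the probability. The second applies the first to a sequence of nested node sets. The differences of these sets are disjoint, so no node of the optimal solution is charged twice.

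### A. Live Paths and the Backward Walk

*Lemma 1:* Let $X$ and $Z$ be disjoint, and let $v\in X$. Write $F(Y)=\sum_{z\in Z}R_Y(v,z)$ for $Y\subseteq X$. Let $\Gamma$ be the set of simple paths from $v$ to $Z$ whose other nodes lie in $X$.

(a) There are masses $0\le q(\gamma)\le P(\gamma)$ on $\Gamma$, with total $F(X)$, such that for every $Y\subseteq X$ the paths inside $Y\cup Z$ have mass at most $F(Y)$.

(b) If $\sigma\in Z$, then $R_{X\cup Z}(v,\sigma)\le\sum_{z\in Z}R_X(v,z)\,R_{X\cup Z}(z,\sigma)$.

(c) If $Y$ is disjoint from $X$, then $R_{X\cup Y}(v,\sigma)\ge R_X(v,z)R_Y(z,\sigma)$ for every node $z$.

*Proof:* For (a), order $\Gamma$, and let $q(\gamma)$ be the probability that $\gamma$ is the first live path among those with its endpoint. For a fixed endpoint $z$, these events partition the event that defines $R_X(v,z)$.

For (b), explore from $v$ inside $X$, revealing $T_x$ only at the nodes reached. A node $z\in Z$ appears in a revealed set with probability $R_X(v,z)$. On a live path to $\sigma$ in $X\cup Z$, the last explored node is followed by such a $z$. The rest of the path uses only unrevealed sets, so it exists with conditional probability at most $R_{X\cup Z}(z,\sigma)$. Sum over $z$.

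For (c), the two events depend on disjoint families of the sets $T_x$, and their paths can be concatenated. ■

Fix a set $A\ni\sigma$. Let $\Omega$ consist of the nodes outside $A$ from which $A$ can be reached along arcs of positive weight. The *backward walk* from $v\in\Omega$ moves from $x$ to $y$ with probability $P(x,y)$ and dies with the remaining probability. It stops when it leaves $\Omega$. Its Green function $g=(\mathrm{Id}-P_\Omega)^{-1}$ is finite, where $P_\Omega$ is the restriction of $P$ to $\Omega$.

For $U\subseteq\Omega$, let $\pi(U)$ be the probability that the walk from $v$ visits $U$. When $g(v,y)>0$, define the *Martin kernel*
$$K(x,y)=g(x,y)/g(v,y).$$
Both $\pi(U)$ and $K$ can be computed by solving linear systems. The next lemma is the classical domination principle.

*Lemma 2:* Let $H\ge0$ be a function on $\Omega$, and let $\lambda>0$. If $\sum_xH(x)K(x,y)\ge\lambda$ for all $y\in U$, then $\pi(U)\le\sum_xH(x)/\lambda$.

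*Proof:* Let $h(y)$ be the probability that the walk from $y$ never visits $U$ again. Splitting at the last visit, the walk from $x$ visits $U$ with probability $\sum_{y\in U}g(x,y)h(y)\le1$. Therefore
$$\lambda\pi(U)=\sum_{y\in U}\lambda g(v,y)h(y)\le\sum_xH(x)\sum_{y\in U}g(x,y)h(y)\le\sum_xH(x).\qquad■$$

### B. Selecting Nodes When Little Probability Is Lost

Let $C\subseteq V\setminus(A\cup\{v\})$ be a set of candidates, of which at most $\ell\ge0$ may be kept.

*Definition 2:* An *$\varepsilon$-witness* for $(A,v,C,\ell)$ is a pair $X\subseteq V\setminus A$, $Z\subseteq A$ such that
$$v\in X,\qquad |X|,|Z|\le\kappa,\qquad |X\cap C|\le\ell,\qquad F(X)\ge1-\varepsilon.$$
For $S\subseteq C$, write $X_S=X\setminus(C\setminus S)$.

For a witness, take $F$, $\Gamma$ and $q$ from Lemma 1. Each $\gamma\in\Gamma$ is the whole trajectory of the backward walk with probability $P(\gamma)$. Thus $q$ is dominated by the law of the walk. In particular, $F\le1$, and the trajectory lies outside $\Gamma$ with probability at most $\varepsilon$. This is why one Markov chain serves both models.

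Algorithm 1 does not know the witness. It fails at once if $v\notin\Omega$.

> **Algorithm 1:** Select$(A,v,C,\ell,\varepsilon)$.
>
> 1. Put $p_y=\sum_{i<\kappa}P_\Omega^i(v,y)$. Among the nodes $y\in C\cap\Omega$ with $g(v,y)>0$, let $C_0$ consist of the $\kappa^3$ with the largest $p_y$, or all of them if there are fewer. If $|C_0|\le\ell$, return $C_0$.
> 2. For $x,y\in C_0$, put $M(x,y)=K(x,y)$ if $K(x,y)\ge1/(2\varepsilon)$, and $M(x,y)=0$ otherwise. By linear programming, find $H\ge0$ on $C_0$ such that $\varphi(y)=\sum_xH(x)M(x,y)$ satisfies
> $$\sum_xH(x)\le2\varepsilon,\qquad\sum_{y\in C_0}\min\{1,\varphi(y)\}\ge|C_0|-\ell.$$
> Fail if there is no solution.
> 3. Put $D_0=\{y\in C_0:\varphi(y)\ge1/32\}$, $L=C_0\setminus D_0$ and $d=|L|-\ell$. If $d\le0$, return $L$.
> 4. Put $U_x=\{y\in L:M(x,y)>0\}$. If $|U_x|\ge d$ for some $x$, return $L\setminus U_x$.
> 5. Put $a(x,y)=16H(x)M(x,y)$. Draw independent uniform numbers $\xi_x\in(0,1)$, and let
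> $$D_1=\{y\in L:\xi_x\le a(x,y)\text{ for some }x\}.$$
> Return $L\setminus D_1$ if $|D_1|\ge d$. Otherwise fail.

Every returned set has at most $\ell$ nodes. The set $C_0$ does not depend on $\varepsilon$.

*Lemma 3:* For an $\varepsilon$-witness with $\varepsilon\ge0$, the paths meeting $C\setminus C_0$ have $q$-mass at most $\varepsilon$. Consequently, every $S\subseteq C_0$ satisfies
$$F(X_S)\ge1-2\varepsilon-\pi(C_0\setminus S).$$

*Proof:* Candidates that the walk never visits carry no mass. If any other candidate is discarded, then $|C_0\setminus X|\ge\kappa^3-\kappa\ge\kappa^2$. Only trajectories outside $\Gamma$ visit $\Omega\setminus X$, so $\sum_{y\in\Omega\setminus X}p_y\le\kappa\varepsilon$. Hence every discarded node has $p_y\le\varepsilon/\kappa$.

At most $\kappa$ discarded nodes belong to $X$, and a path of $\Gamma$ can visit them only at times less than $\kappa$. This proves the first claim. The second follows from Lemma 1(a). ■

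*Lemma 4:* Let $0<\varepsilon\le\varepsilon_0=2^{-9}$, and fix an $\varepsilon$-witness.

(a) With probability at least $1/3$, Algorithm 1 returns a set $S$ with $\pi(C_0\setminus S)\le400\varepsilon\ln\kappa$.

(b) With probability at least $1/(4\kappa)$, it returns a set $S$ with $F(X_S)\ge\frac14\kappa^{-250\varepsilon}$.

*Proof:* We first show that the linear program is feasible. The set $D=C_0\setminus X$ has at least $|C_0|-\ell$ nodes, and $\pi(D)\le\varepsilon$. Let $H_D(x)$ be the probability that the walk first enters $D$ at $x$. For $y\in D$, the Markov property gives $\sum_xH_D(x)K(x,y)=1$. The terms with $K(x,y)<1/(2\varepsilon)$ contribute at most $1/2$. Thus $H=2H_D$ is feasible.

For any feasible $H$, Lemma 2 gives
$$\pi(D_0)\le64\varepsilon,\qquad\pi(U_x)\le2\varepsilon.\tag{1}$$
If the algorithm returns before Step 5, then $\pi(C_0\setminus S)\le66\varepsilon$, and both claims follow using Lemma 3. Assume that it reaches Step 5. Then $|U_x|<d$ for all $x$, and
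$$\sum_xa(x,y)\le\tfrac12\quad(y\in L),\qquad\Psi:=\sum_x\sum_{y\in L}a(x,y)\ge16d.$$

*The number of deleted nodes.* For $W\subseteq C_0$, let $\Psi_W$ and $D_W$ be defined like $\Psi$ and $D_1$, using only indices $x\in W$. We claim that
$$\Psi_W\ge\Psi/2\quad\Longrightarrow\quad\Pr[\,|D_W|\ge d\,]\ge2/3.\tag{2}$$
Since $1-e^{-u}\ge3u/4$ on $[0,1/2]$, we have $\mathbb E|D_W|\ge3\Psi_W/4$. Omitting the index $x$ changes $|D_W|$ by at most $N_x=|\{y\in L:\xi_x\le a(x,y)\}|$, which is less than $d$. The Efron–Stein inequality [17, Theorem 3.1] gives
$$\operatorname{Var}|D_W|\le\sum_{x\in W}\mathbb EN_x^2\le d\,\Psi_W.$$
As $d\le\Psi_W/8$, Chebyshev's inequality bounds the failure probability by $(1/8)/(5/8)^2<1/3$. This proves (2).

*The loss in probability.* For a trajectory $\gamma$, let $a_x(\gamma)=\max_{y\in\gamma\cap L}a(x,y)$, where an empty maximum is zero. Put $\Lambda(\gamma)=\sum_xa_x(\gamma)$. Since $a_x(\gamma)\le1/2$,
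$$\Pr_\xi[\gamma\cap D_1=\emptyset]=\prod_x(1-a_x(\gamma))\ge\max\{1-\Lambda(\gamma),\,e^{-2\Lambda(\gamma)}\}.\tag{3}$$
By (1) and Lemma 2, the walk satisfies $\Pr[a_x(\gamma)\ge u]\le\min\{2\varepsilon,16H(x)/u\}$ for $u>0$. Integrate over $u\in(0,1]$, splitting at $\kappa^{-3}$, and sum over the at most $\kappa^3$ indices. This gives
$$\mathbb E_\gamma\Lambda(\gamma)\le2\varepsilon+96\varepsilon\ln\kappa\le100\varepsilon\ln\kappa.\tag{4}$$

By (3) and (4), $\mathbb E\,\pi(D_1)\le100\varepsilon\ln\kappa$. So $\pi(D_1)\le300\varepsilon\ln\kappa$ with probability at least $2/3$. Together with (1), and with (2) for $W=C_0$, this proves (a).

*Both requirements at once.* For (b), enough nodes must be deleted even when a given path survives. Let $W(\gamma)=\{x:\gamma\cap U_x=\emptyset\}$. By (1), $\mathbb E_\gamma[\Psi-\Psi_{W(\gamma)}]\le2\varepsilon\Psi$. Hence $\Psi_{W(\gamma)}<\Psi/2$ with probability at most $4\varepsilon$.

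Let $\Gamma'$ consist of the paths of $\Gamma$ that avoid $(C\setminus C_0)\cup D_0$ and have $\Psi_{W(\gamma)}\ge\Psi/2$. Then
$$q(\Gamma')\ge1-\varepsilon-\varepsilon-64\varepsilon-4\varepsilon\ge4/5.$$

Fix $\gamma\in\Gamma'$. Whether $\gamma$ avoids $D_1$ depends only on the $\xi_x$ with $x\notin W(\gamma)$. This event is therefore independent of the event $|D_{W(\gamma)}|\ge d$, which ensures that Step 5 succeeds. Let $F'$ equal $F(X_S)$ on success and $0$ on failure. Lemma 1(a), inequalities (2)–(4) and Jensen's inequality give
$$\mathbb EF'\ge\frac23\sum_{\gamma\in\Gamma'}q(\gamma)e^{-2\Lambda(\gamma)}\ge\frac23\,q(\Gamma')\exp\!\Big(-\frac{200\varepsilon\ln\kappa}{q(\Gamma')}\Big)\ge\frac12\kappa^{-250\varepsilon}.$$
Since $F'\le1$, the event $F'\ge\frac14\kappa^{-250\varepsilon}$ has probability at least $\frac14\kappa^{-250\varepsilon}\ge1/(4\kappa)$. ■

### C. Growing Certified Sets

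Put $Q=2^{12}\kappa^3$. We build sets $A[j,b]$ for $j\ge0$ and $0\le b\le\kappa$, increasing in both indices. Each $u\in A[j,b]$ carries a *certificate* $Y_u$ for that entry, satisfying
$$Y_u\subseteq A[j,b]\setminus\{\sigma\},\qquad|Y_u|\le b,\qquad R_{Y_u}(u,\sigma)\ge Q^{-j}.\tag{5}$$
The certificate of $\sigma$ is empty.

A breadth-first search decides whether $\mathrm{OPT}=0$, so assume $\mathrm{OPT}>0$. Then $\mathrm{OPT}\ge P_{\min}^{\kappa}$, where $P_{\min}$ is the least positive entry of $P$. Put $J_{\max}=1+\lceil2^{11}\kappa\log_2(1/P_{\min})\rceil$.

> **Algorithm 2:** Certified Sets.
>
> Set $A[0,b]=A[j,0]=\{\sigma\}$. For $j=1,\dots,J_{\max}$ and $b=1,\dots,\kappa$, do the following.
>
> 1. Set $B=A[j-1,b]\cup A[j,b-1]$, inheriting certificates.
> 2. *Arc rule.* Whenever $u\notin B$, $i<j$ and $z\in A[i,b-1]$ satisfy $P(u,z)\ge Q^{i-j}$, add $u$ to $B$ with certificate $Y_z\cup\{u\}$.
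> 3. *Crossing rule.* For each $b'<b$ and $v\notin B$, put $A=A[j-1,b']$ and repeatedly run Select$(A,v,B\setminus A,b-b'-1,\varepsilon_0)$. For each returned $S$, each $u\notin B$ and each $z\in A$, estimate $R_{S\cup\{u\}}(u,z)$ within additive error $1/(16\kappa^3)$. If an estimate is at least $3/(16\kappa^3)$, add $u$ to $B$ with certificate $Y_z\cup S\cup\{u\}$ and restart Step 3.
> 4. When a full pass of Step 3 adds nothing, set $A[j,b]=B$.
>
> At the first $j$ with $t\in A[j,\kappa]$, return $Y_t\setminus\{t\}$. If there is no such $j$, return $\emptyset$.

In both rules, $Y_z$ is taken from the entry in which $z$ was found. Estimates come from direct simulation.

Call an execution *good* if all estimates meet their error bounds and, in every batch of Select calls for which a witness exists, each outcome in Lemma 4 occurs at least once for a fixed witness. Section V shows that polynomially many repetitions make the execution good with high probability.

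*Lemma 5:* In a good execution, all certificates satisfy (5). Moreover, for each completed entry $(j,b)$ with $j,b\ge1$, each $b'<b$ and each $v\notin A[j,b]$, there is no $\varepsilon_0$-witness for
$$\big(A[j-1,b'],\ v,\ A[j,b]\setminus A[j-1,b'],\ b-b'-1\big).$$

*Proof:* In either rule, the new nodes lie outside the earlier entry that contains $Y_z$. An accepted crossing has true probability at least $1/(8\kappa^3)\ge1/Q$. So (5) follows by induction from Lemma 1(c).

Suppose that a witness $(X,Z)$ exists during the final pass. Some call then returns $S$ with $F(X_S)\ge1/(4\kappa)$. A live path from $v$ to $z\in Z$ through $X_S$ has a last node $u$ outside $B$. All nodes strictly between $u$ and $z$ lie in $X_S\cap(B\setminus A)\subseteq S$. Hence
$$\frac1{4\kappa}\le\sum_{u\in X\setminus B}\ \sum_{z\in Z}R_{S\cup\{u\}}(u,z).$$
There are at most $\kappa^2$ terms, so one is at least $1/(4\kappa^3)$. The pass would have added a node, which is a contradiction. ■

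The next lemma shows that every row that misses $t$ costs the optimum a constant factor.

*Lemma 6:* In a good execution, if row $J$ is complete and $t\notin A[J,\kappa]$, then $\mathrm{OPT}\le\theta^J$, where $\theta=1-2^{-11}$.

*Proof:* Let $I^*$ be an optimal solution together with $t$, so that $|I^*|\le\kappa$. For $j\le J$, put $n_j(b)=|I^*\cap A[j,b]|$. Since $t\notin A[j,\kappa]$, we have $n_j(\kappa)<\kappa$. Let $b_j+1$ be the least positive $b$ with $n_j(b)<b$. By monotonicity,
$$n_j(b_j)=n_j(b_j+1)=b_j,\qquad0=b_0\le b_1\le\dots\le b_J<\kappa.\tag{6}$$
Define
$$X_j=I^*\setminus A[j,b_j],\qquad Z_j=(I^*\cap A[j,b_j])\cup\{\sigma\}.$$
The sets $X_j$ decrease and all contain $t$. By (6), $X_j$ is also disjoint from $A[j,b_j+1]$.

Let $j<J$ and $v\in X_{j+1}$. By (6), exactly $b_{j+1}-b_j$ nodes of $X_j$ lie in $A[j+1,b_{j+1}+1]\setminus A[j,b_j]$. This is the number of nodes that the crossing rule may keep in entry $(j+1,b_{j+1}+1)$ when $b'=b_j$. By Lemma 5, $(X_j,Z_j)$ is not a witness. It meets all the size conditions, so
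$$\sum_{z\in Z_j}R_{X_j}(v,z)<1-\varepsilon_0.\tag{7}$$

Next let $i<j$ and $z\in Z_i\subseteq A[i,b_j]$. The arc rule put no $x\in X_j$ into $A[j,b_j+1]$. Thus $P(x,z)<Q^{i-j}$ for every such $x$, and
$$R_{X_j}(v,z)\le\kappa Q^{i-j}.\tag{8}$$

Write $r(x)=R_{I^*}(x,\sigma)$. We prove by induction that $r\le\theta^j$ on $X_j$. This is trivial for $j=0$. Assume it for all indices up to $j$, and let $v\in X_{j+1}$.

The *level* of $z\in Z_j$ is the least $i$ with $z\in Z_i$. A node of level $i\ge1$ lies in $X_{i-1}$, so $r(z)\le\theta^{i-1}$. This bound also holds for $\sigma$, the only node of level $0$. Apply Lemma 1(b), using (7) for nodes of level $j$ and (8) for the at most $\kappa$ nodes of lower level:
$$r(v)\le(1-\varepsilon_0)\theta^{j-1}+\frac{\kappa^2}{Q\theta}\,\theta^{j-1}\le\Big(1-\frac{\varepsilon_0}2\Big)\theta^{j-1}\le\theta^{j+1}.$$
This completes the induction, and $\mathrm{OPT}=r(t)\le\theta^J$. ■

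By Lemma 6, a good execution stops at a row $J\le1+2^{11}\ln(1/\mathrm{OPT})\le J_{\max}$. Its output $I_1$ satisfies
$$|I_1|\le k,\qquad f(I_1)\ge Q^{-1-2^{11}\ln(1/\mathrm{OPT})}.\tag{9}$$

## V. Performance Analysis

The extra factor $1/Q$ in (9) matters only when OPT is close to one. In that range, Algorithm 1 applies to the whole instance. Let $\beta\ge9$ be an upper bound on the bit length of the input.

> **Algorithm 3:** Logarithmic-Power Approximation.
>
> 1. Obtain $I_1$ from Algorithm 2.
> 2. For each $\varepsilon\in\{2^{-9},2^{-10},\dots,2^{-\beta}\}$, repeatedly run Select$(\{\sigma\},t,V\setminus\{\sigma,t\},k,\varepsilon)$. Collect the returned sets in a list $\mathcal L$. If $\mathcal L$ is empty, return $I_1$.
> 3. Let $I_2\in\mathcal L$ minimize $\pi(C_0\setminus I_2)$, computed exactly. Estimate $f$ on $\mathcal L$ within additive error $1/(32\kappa)$.
> 4. If the estimate for $I_2$ is at least $3/4$, return $I_2$. Otherwise, if the largest estimate is at least $1/(8\kappa)$, return a set attaining it. Otherwise return $I_1$.

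*Theorem 3:* Consider a normalized TAPM instance under the TLT or TIC model, and let $0<\delta<1/2$. Algorithm 3 runs in time polynomial in the input length and $\ln(1/\delta)$. It returns a set $I$ with $|I|\le k$, and with probability at least $1-\delta$,
$$f(I)\ \ge\ \mathrm{OPT}^{\,c\ln(k+1)},\qquad c=2^{16}.$$

*Proof:* The table has polynomially many entries, and each needs at most $n+1$ passes. So the number of Select batches has a polynomial bound $N$ that is known in advance. Use $\lceil4\kappa\ln(8N/\delta)\rceil$ calls per batch. By Lemma 4, some required outcome is missed with probability at most $\delta/4$.

Every estimate has inverse-polynomial additive tolerance. By Hoeffding's inequality, polynomially many simulations make all estimates accurate except with probability $\delta/4$. The linear systems and linear programs have polynomial bit length. Polynomially many random bits simulate all draws within total variation distance $\delta/2$. Hence the running time is polynomial, and the execution is good with probability at least $1-\delta$. Assume that it is good.

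Put $\varepsilon^*=1-\mathrm{OPT}$ and $\tau=\varepsilon^*\ln\kappa$, and note that $e^{-c\tau}\ge\mathrm{OPT}^{c\ln\kappa}$. In Step 2, the pair $(I^*,\{\sigma\})$ is an $\varepsilon$-witness for every $\varepsilon\ge\varepsilon^*$, and we take it as the fixed witness. For this pair, $f(S)\ge F(X_S)$.

The objective is a multilinear polynomial in the weights with integer coefficients. So either $\varepsilon^*=0$ or $\varepsilon^*\ge2^{-\beta}$. If $0<\varepsilon^*\le\varepsilon_0$, Step 2 tries some $\varepsilon\in[\varepsilon^*,2\varepsilon^*)$. Lemma 4 with this $\varepsilon$, and Lemma 3 with $\varepsilon^*$, give
$$f(I_2)\ge1-2\varepsilon^*-800\tau\ge1-1000\tau,\qquad\max_{S\in\mathcal L}f(S)\ge\tfrac14e^{-500\tau}\ge\frac1{4\kappa}.\tag{10}$$
If $\varepsilon^*=0$, then $C_0\subseteq I^*\setminus\{t\}$. Every call returns $C_0$, and Lemma 3 again gives (10).

*Case 1: $\tau\le1/8000$.* Then $\varepsilon^*\le\varepsilon_0$ and $f(I_2)\ge7/8$, so $I_2$ is returned. Its value is at least $1-1000\tau\ge e^{-2000\tau}$.

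*Case 2: $\tau>1/8000$ and $\varepsilon^*\le\varepsilon_0$.* By (10), a set from $\mathcal L$ is returned. Its value is at least $1/2$, or at least half the best value in $\mathcal L$. Thus $f(I)\ge\frac18e^{-500\tau}\ge e^{-18000\tau}$.

*Case 3: $\varepsilon^*>\varepsilon_0$.* If a set from $\mathcal L$ is returned, its value is at least $1/(16\kappa)\ge\kappa^{-5}\ge e^{-2560\tau}$. Otherwise $I_1$ is returned. Since $\ln(1/\mathrm{OPT})\ge2^{-9}$ and $\ln Q\le15\ln\kappa$, inequality (9) gives
$$f(I_1)\ge\mathrm{OPT}^{\,2^{12}\ln Q}\ge\mathrm{OPT}^{\,2^{16}\ln\kappa}.$$

The bound holds in every case. ■

## VI. Conclusion and Future Work

On normalized networks, TAPM can be approximated to a logarithmic power in randomized polynomial time under both diffusion models, without exceeding the budget. A constant power is SSE-hard. In the TIC model, any fixed relaxation of normalization makes even a polynomial power NP-hard.

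The order of the best exponent on normalized networks remains open between these two bounds. We have not optimized the constant in Theorem 3 or the running time, and we have not tested the algorithm experimentally. A version suitable for large networks is a natural next goal.
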